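\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts

\usepackage[T1]{fontenc}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{array}
\usepackage{cite}

\makeatletter
\@ifundefined{proof}{
  \newenvironment{proof}{\par\noindent\textit{Proof. }\ignorespaces}
  {\hfill$\square$\par}
}{}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\col}{col}
\newcommand{\U}{\mathcal U}

\title{\LARGE \bf
A Short Proof of Finite-Length Convergence for Selector-Anchored Diffusion with Local Innovation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the theorem of Fernandes and Silva that Selector-Anchored Diffusion with Local Innovation (D+LI), coupled to projected gradient on a semi-algebraic potential, converges with finite length. After rescaling, the next assembly error is at most a convex combination of the current error and the current step length. This yields descent with no tuning parameters. Finite length follows by sorting the iterations by size and summing a geometric series. No abstract Kurdyka--\L{}ojasiewicz (KL) convergence theorem is invoked, and the one \L{}ojasiewicz inequality that is needed is proved in full. All four conclusions of the original theorem hold under a single stepsize condition, which is strictly weaker than the original pair of conditions.
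\end{abstract}

\section{Introduction}
When each agent in a network controls one block of a coupled decision vector, its gradient depends on blocks that it cannot observe. In \textbf{Selector-Anchored Diffusion with Local Innovation (D+LI)}, each agent keeps a replica of the whole vector and refreshes it through $T$ communication rounds before each gradient step. The main convergence result of Fernandes and Silva~\cite[Thm.~4]{FS} is that, for a semi-algebraic potential and a fixed $T$, decisions and replicas travel a finite distance and converge to a stationary point on which all replicas agree.

Here we reprove that theorem from one observation: a short step leaves little energy for the rest of the run. Let $z_k$ measure the step and the assembly error at iteration $k$. Each iteration spends energy at least proportional to $z_k^2$. Once a late iteration of size about $r$ has occurred, only $O(r^p)$ energy remains, for some $p>1$. All late iterations of that size therefore have total length $O(r^{p-1})$, which is summable over $r=1,\frac12,\frac14,\dots$

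\subsection{Related Work and Positioning}
To our knowledge, \cite{FS} contains the only earlier proof. It establishes sufficient decrease and relative error for a function $\Psi$ of decisions and replicas, in terms of the joint increments, and then applies the abstract theorem of Attouch, Bolte, and Svaiter~\cite{ABS}. Fitting that format takes two spectral estimates and three auxiliary parameters, and these disappear here along with the abstract theorem. We keep, and reprove, the elementary contraction, input-to-state stability (ISS), and projected-step estimates of~\cite{FS}. Our energy is their $\Psi$ at one particular weight.

The other ingredients also have precedents. Chen, Cao, and Scutari~\cite{CCS}, in their analysis of gradient tracking, apply the KL inequality to the objective instead of a Lyapunov function, and we do the same; see also~\cite{QMLM}. Deducing integrability from a bound on tails of squares is a device of Feireisl and Simondon~\cite{FeS}, and a related discrete lemma appears in~\cite[Lem.~A.1]{GH}. We carry out this step by a standard dyadic decomposition. The gradient inequality is due to \L{}ojasiewicz~\cite{Loj} and, for nonsmooth functions, to Bolte, Daniilidis, and Lewis~\cite{BDL}. Our proof of it specializes the known talweg argument~\cite{Kur,BDLM} to a convex set. Table~\ref{tab:comparison} in Appendix~\ref{app:comparison} sets the two convergence proofs side by side.

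This paper contributes the following:
\begin{itemize}
\item We rescale the ISS estimate into a convex combination, so that the estimator enters the analysis through one scalar gain (Lemma~\ref{lem:iss}).
\item We replace the two parameter-dependent conditions of~\cite{FS} by one weaker inequality (Proposition~\ref{prop:cond}, Section~\ref{sec:numerical}).
\item We prove finite length directly, with no KL theory for the joint variable (Theorem~\ref{thm:main}).
\end{itemize}

\section{Problem Formulation}
The setting is that of~\cite{FS}. There are $N\ge2$ agents on a graph $\mathcal G$ with edge set $\mathcal E$, neighbor sets $\mathcal N_i$, and Laplacian $L$, whose largest eigenvalue is $\lambda_N(L)$. Vector norms are Euclidean and matrix norms are spectral.

\begin{assumption}[Graph and diffusion weight]\label{ass:graph}
$\mathcal G$ is undirected, connected, and constant in time, and the diffusion weight satisfies $0<\alpha<1/\lambda_N(L)$.
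\end{assumption}

Agent $i$ owns the block $u_i\in\mathbb R^{d_i}$ of $u=\col(u_1,\dots,u_N)\in\mathbb R^d$ and can evaluate a map $g_i:\mathbb R^d\to\mathbb R^{d_i}$. Put $g:=\col(g_1,\dots,g_N)$.

\begin{assumption}[Constraints and block maps]\label{ass:lip}
The feasible set is a product $\U=\prod_i\U_i$ of nonempty compact convex sets $\U_i\subset\mathbb R^{d_i}$. On $\U$, every $g_i$ is $L_{\rm blk}$-Lipschitz and $g$ is $L_g$-Lipschitz.
\end{assumption}

\begin{assumption}[Semi-algebraic potential]\label{ass:pot}
The set $\U$ is semi-algebraic, and $g=\nabla F$ on $\U$ for a semi-algebraic $C^1$ function $F:\mathbb R^d\to\mathbb R$.
\end{assumption}

For $u\in\U$, the normal cone and the stationarity residual are
\begin{align}
N_\U(u)&:=\{n:\langle n,v-u\rangle\le0\ \ \forall v\in\U\},\notag\\
R(u)&:=\min\{\|g(u)+n\|:n\in N_\U(u)\}.
\end{align}
Thus $R(u)=0$ exactly when $0\in g(u)+N_\U(u)$. Since $g$ is continuous on $\U$ and $N_\U$ has a closed graph, $R$ is lower semicontinuous.

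\section{The Selector-Anchored D+LI Dynamics}
\subsection{Definitions}
The selector $\mathbf E_i\in\mathbb R^{d\times d_i}$ is defined by $\mathbf E_i^\top u=u_i$. At round $t$ of outer iteration $k$, agent $i$ holds a replica $s_i^{k,t}\in\mathbb R^d$ of the decision $u^k$. Write
\begin{align*}
\mathbf s^{k,t}&:=\col(s_1^{k,t},\dots,s_N^{k,t}),\qquad
\mathbf H:=\mathbf 1_N\otimes I_d,\\
\mathbf P&:=\mathrm{blkdiag}(\mathbf E_1\mathbf E_1^\top,\dots,\mathbf E_N\mathbf E_N^\top).
\end{align*}

\subsection{Update Law}
Fix an integer $T\ge1$, a stepsize $\eta>0$, and any $u^0\in\U$ and $\mathbf s^{0,0}\in\mathbb R^{Nd}$. For $t=0,\dots,T-1$,
\begin{align}
s_i^{k,t+1}={}&s_i^{k,t}-\alpha\sum_{j\in\mathcal N_i}\bigl(s_i^{k,t}-s_j^{k,t}\bigr)\notag\\
&+\mathbf E_i\bigl(u_i^k-\mathbf E_i^\top s_i^{k,t}\bigr).\label{eq:inner}
\end{align}
Agent $i$ then computes $\hat g_i^k:=g_i(\proj_\U s_i^{k,T})$. With $\hat g^k:=\col(\hat g_1^k,\dots,\hat g_N^k)$, the outer step and the warm start are
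\begin{equation}\label{eq:outer}
u^{k+1}=\proj_\U(u^k-\eta\hat g^k),\qquad \mathbf s^{k+1,0}=\mathbf s^{k,T}.
\end{equation}
We write $\Delta u^k:=u^{k+1}-u^k$ and $\xi^k:=(u^k,\mathbf s^{k,0})$.

\section{Stability and ISS Analysis}
\subsection{Error Dynamics and Contraction}
Let $\mathbf e^{k,t}:=\mathbf s^{k,t}-\mathbf Hu^k$. Subtracting $u^k$ from \eqref{eq:inner} gives $\mathbf e^{k,t+1}=\mathbf A\mathbf e^{k,t}$, where
\begin{equation}
\mathbf A:=I_{Nd}-\alpha L\otimes I_d-\mathbf P .
\end{equation}

\begin{lemma}[Contraction]\label{lem:contraction}
Under Assumption~\ref{ass:graph}, $\sigma:=\|\mathbf A\|<1$.
\end{lemma}
See Appendix~\ref{app:estimator} for the proof.

\subsection{ISS as a Convex Combination}
Put $a:=\sigma^T\in[0,1)$. Define the step length, the rescaled assembly error, and the estimator gain by
\begin{equation}\label{eq:xy}
\begin{gathered}
x_k:=\|\Delta u^k\|,\qquad y_k:=\frac{1-a}{\sqrt N}\,\|\mathbf e^{k,0}\|,\\
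\beta:=\sqrt N\,L_{\rm blk}\,\frac{a}{1-a}.
\end{gathered}
\end{equation}

\begin{lemma}[Rescaled ISS]\label{lem:iss}
Under Assumptions~\ref{ass:graph} and~\ref{ass:lip},
\begin{align}
y_{k+1}&\le a\,y_k+(1-a)\,x_k,\label{eq:avg}\\
\|\hat g^k-g(u^k)\|&\le\beta\,y_k.\label{eq:mismatch}
\end{align}
\end{lemma}
See Appendix~\ref{app:estimator} for the proof.

\section{Finite-Length Convergence}
\paragraph{Stepsize condition}
The only condition we impose on $\eta$ and $T$ is
\begin{equation}\label{eq:cond}
\gamma:=\frac1\eta-\frac{L_g}{2}>\beta .
\end{equation}
For $\beta=0$ it is the classical bound $\eta L_g<2$. The hypothesis of~\cite[Thm.~4]{FS}, written there as $\tilde c_u>0$ and $c_s^+(T)>0$, is that some $\varepsilon,\tau,\kappa_s>0$ satisfy
\begin{align}
\gamma&>\frac1{2\varepsilon}+\frac{\kappa_sN}{2}\bigl(1+\tau^{-1}\bigr),\label{eq:FS1}\\
\kappa_s\,\frac{1-a}{1+a}&>\bigl(\varepsilon L_{\rm blk}^2+\kappa_s\tau\bigr)\Bigl(\frac a{1-a}\Bigr)^2.\label{eq:FS2}
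\end{align}

\begin{proposition}[Comparison of hypotheses]\label{prop:cond}
Conditions \eqref{eq:FS1}--\eqref{eq:FS2} imply \eqref{eq:cond}.
\end{proposition}
See Appendix~\ref{app:estimator} for the proof.

\paragraph{Gradient inequality}
Semi-algebraicity is used only in the next lemma, which does not involve the network or the iteration.

\begin{lemma}[\L{}ojasiewicz inequality on $\U$]\label{lem:loj}
Under Assumptions~\ref{ass:lip} and~\ref{ass:pot}, for each $c\in F(\U)$ there are $C,r_0>0$ and $p\in(1,2]$ such that
\begin{equation}\label{eq:loj}
F(u)-c\le C\,R(u)^p
\end{equation}
for all $u\in\U$ with $F(u)<c+r_0$.
\end{lemma}
See Appendix~\ref{app:loj} for the proof.

\paragraph{Main result}
One conclusion of~\cite{FS} refers to
\begin{equation}
\Psi(u,\mathbf s):=F(u)+\frac{\kappa_s}{2}\|\mathbf s-\mathbf Hu\|^2+\iota_\U(u),
\end{equation}
where $\iota_\U$ is the indicator of $\U$. The limiting subdifferential $\partial\Psi$ is the gradient of the first two terms plus $N_\U(u)\times\{0\}$.

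\begin{theorem}[Convergence in the potential case]\label{thm:main}
Let Assumptions~\ref{ass:graph}--\ref{ass:pot} hold. Suppose that \eqref{eq:cond} holds, as it does under \eqref{eq:FS1}--\eqref{eq:FS2}. Then:
\begin{enumerate}
\item \textbf{Finite length:} $\sum_{k\ge0}\|\xi^{k+1}-\xi^k\|<\infty$.
\item \textbf{Convergence:} $\xi^k$ has a limit $\xi^\star=(u^\star,\mathbf s^\star)$, and $0\in\partial\Psi(\xi^\star)$ for every $\kappa_s>0$.
\item \textbf{Stationarity:} $0\in g(u^\star)+N_\U(u^\star)$.
\item \textbf{Exact assembly:} $\mathbf s^\star=\mathbf 1_N\otimes u^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z_k:=(x_k^2+y_k^2)^{1/2}$.

\emph{Step 1 (energy).} By \eqref{eq:outer}, $n^k:=-\hat g^k-\Delta u^k/\eta$ lies in $N_\U(u^{k+1})$. Testing it against $u^k$ gives $\langle\hat g^k,\Delta u^k\rangle\le-x_k^2/\eta$. Since $\nabla F=g$ is $L_g$-Lipschitz on the convex set $\U$, \eqref{eq:mismatch} yields
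\begin{align}
F(u^{k+1})-F(u^k)&\le\langle g(u^k),\Delta u^k\rangle+\tfrac12L_gx_k^2\notag\\
&\le-\gamma x_k^2+\beta x_ky_k.\label{eq:descent}
\end{align}
By \eqref{eq:avg} and convexity of the square, $y_{k+1}^2-y_k^2\le(1-a)(x_k^2-y_k^2)$. Hence $V_k:=F(u^k)+\frac{\gamma}{2(1-a)}y_k^2$ satisfies
\begin{equation}\label{eq:V}
V_k-V_{k+1}\ge\frac\gamma2z_k^2-\beta x_ky_k\ge\frac{\gamma-\beta}{2}z_k^2 .
\end{equation}
As $V_k\ge\min_\U F$, it decreases to a finite limit $c$. Thus $z_k\to0$ and $F(u^k)\to c$, and $c\in F(\U)$ by compactness.

\emph{Step 2 (a short step leaves little energy).} By \eqref{eq:mismatch},
\begin{align}
R(u^{m+1})&\le\|g(u^{m+1})+n^m\|\notag\\
&\le(L_g+\eta^{-1})x_m+\beta y_m ,\label{eq:res}
\end{align}
and $y_{m+1}\le z_m$ by \eqref{eq:avg}. Choose $k_0$ so that $z_m\le1$ and $F(u^{m+1})<c+r_0$ for all $m\ge k_0$, with $r_0$ from Lemma~\ref{lem:loj}. For these $m$ we have $z_m^2\le z_m^p$, so \eqref{eq:loj} and \eqref{eq:res} bound $V_{m+1}-c$ by a constant times $z_m^p$. Summing \eqref{eq:V} over $k>m$ gives
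\begin{equation}\label{eq:tail}
\sum_{k\ge m}z_k^2\le z_m^2+\frac{2(V_{m+1}-c)}{\gamma-\beta}\le K z_m^p ,
\end{equation}
with $K$ independent of $m\ge k_0$.

\emph{Step 3 (sorting by size).} For $j\ge0$ let
\[
I_j:=\{k\ge k_0:\ 2^{-j-1}<z_k\le2^{-j}\}.
\]
If $I_j$ is nonempty, apply \eqref{eq:tail} at its first element $m$:
\[
\sum_{k\in I_j}z_k\le2^{j+1}\sum_{k\ge m}z_k^2\le2K\,2^{-j(p-1)} .
\]
Every $k\ge k_0$ with $z_k\ne0$ lies in some $I_j$, and $p>1$. Therefore $\sum_kz_k<\infty$.

\emph{Step 4 (the limit).} We have $\|\Delta u^k\|\le z_k$ and
\[
\|\mathbf s^{k+1,0}-\mathbf s^{k,0}\|=\|\mathbf e^{k,T}-\mathbf e^{k,0}\|\le\frac{2\sqrt N}{1-a}\,z_k .
\]
So $\xi^k$ has finite length and converges. From $y_k\to0$ we get $\mathbf s^\star=\mathbf Hu^\star$. From \eqref{eq:res} and lower semicontinuity we get $R(u^\star)=0$. The quadratic term of $\Psi$ has zero gradient at $\xi^\star$, so $0\in\partial\Psi(\xi^\star)$.
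\end{proof}

\section{Numerical Example}\label{sec:numerical}
The voltage-regulation example of~\cite[Sec.~VI-C]{FS} shows that \eqref{eq:cond} is strictly weaker than \eqref{eq:FS1}--\eqref{eq:FS2}. We only evaluate the conditions at the reported constants and run no new simulation. These constants are $N=4$, $\sigma=0.901227$, $L_g=L_{\rm blk}=106.6882$, and $\eta=0.003$, so $\gamma\approx280.0$.

At $T=6$ we find $\beta\approx246.3$, and Theorem~\ref{thm:main} therefore applies for every $T\ge6$. By contrast, no choice of $(\varepsilon,\tau,\kappa_s)$ satisfies \eqref{eq:FS1}--\eqref{eq:FS2} when $T\le10$ (Appendix~\ref{app:numerical}). The certificate in~\cite{FS} is for $T=15$; the main run there, with $T=10$, is now covered as well.

\section{Conclusion}
Convergence of D+LI in the potential case follows from a scalar averaging inequality, the usual projected-gradient estimates, and the \L{}ojasiewicz inequality for the potential alone. Together they give the tail bound \eqref{eq:tail}, from which finite length is a geometric series. The argument recovers the whole theorem of Fernandes and Silva and enlarges its range of stepsizes and communication budgets.

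\appendices

\section{Comparison of the Two Proofs}\label{app:comparison}
Table~\ref{tab:comparison} lists the stages of the proof in~\cite{FS} and what replaces each of them. Numbers in its middle column refer to that paper.

\begin{table*}[!t]
\centering
\caption{Stages of the Original Proof and of the Present Proof}
\label{tab:comparison}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}
>{\raggedright\arraybackslash}p{3.0cm}
>{\raggedright\arraybackslash}p{7.8cm}
>{\raggedright\arraybackslash}p{5.6cm}@{}}
\toprule
\textbf{Stage} & \textbf{Fernandes and Silva~\cite{FS}} & \textbf{This paper}\\
\midrule
Estimator bounds & Contraction, error recursion, and gradient mismatch & The same bounds, rescaled\\
Error versus replica increment & Spectral bound on $A_T(I-A_T)^{-1}$, where $A_T$ is the $T$-th power of $\mathbf A$ (Eq.~(34)) & Not needed\\
Descent & Matrix inequality for $I-A_T^2$, two weighted Young inequalities, and an absorption step, with parameters $\varepsilon,\tau,\kappa_s$ (Thm.~3, Cor.~2) & Convexity of the square and $2xy\le x^2+y^2$, with no parameters\\
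Residual & Subgradient of $\Psi$ in both variables, bounded by the joint increment (Lem.~2) & Triangle inequality \eqref{eq:res}, in $u$ only\\
Preparation for the KL theorem & Boundedness of the joint iterates and continuity along subsequences (App.~VII) & Not needed\\
Gradient inequality & KL property of $\Psi$ on $\mathbb R^{d+Nd}$, quoted & Inequality \eqref{eq:loj} for $F$ on $\U$, proved\\
Finite length & Abstract convergence theorem~\cite{ABS}, quoted & Geometric series in Step~3\\
\bottomrule
\end{tabular}
\end{table*}

\section{Proofs of the Estimator and Stepsize Results}\label{app:estimator}

\subsection{Proof of Lemma~\ref{lem:contraction}}
\begin{proof}
The matrix $\mathbf A$ is symmetric. For a unit vector $\mathbf w=\col(w_1,\dots,w_N)$,
\[
\mathbf w^\top(I-\mathbf A)\mathbf w=\alpha\!\!\sum_{\{i,j\}\in\mathcal E}\!\!\|w_i-w_j\|^2+\sum_i\|\mathbf E_i^\top w_i\|^2 .
\]
This is at most $\alpha\lambda_N(L)+1<2$. It is also positive: otherwise connectivity would make all $w_i$ equal to one vector, every block of which is zero. Hence the eigenvalues of $\mathbf A$ lie in $(-1,1)$.
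\end{proof}

\subsection{Proof of Lemma~\ref{lem:iss}}
\begin{proof}
We have $\|\mathbf e^{k,T}\|\le a\|\mathbf e^{k,0}\|$ and $\mathbf e^{k+1,0}=\mathbf e^{k,T}-\mathbf H\Delta u^k$. Thus $\|\mathbf e^{k+1,0}\|\le a\|\mathbf e^{k,0}\|+\sqrt N x_k$, which is \eqref{eq:avg}. Since $u^k\in\U$, the point $\proj_\U s_i^{k,T}$ is no farther from $u^k$ than $s_i^{k,T}$ is. Therefore
\[
\|\hat g^k-g(u^k)\|^2\le L_{\rm blk}^2\sum_i\|s_i^{k,T}-u^k\|^2\le\beta^2y_k^2 ,
\]
which is \eqref{eq:mismatch}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cond}}
\begin{proof}
Condition \eqref{eq:FS2} gives $\kappa_sN>\varepsilon\beta^2$. Then \eqref{eq:FS1} gives $\gamma>\frac12(\varepsilon^{-1}+\varepsilon\beta^2)\ge\beta$.
\end{proof}

\section{Proof of the \L{}ojasiewicz Inequality (Lemma~\ref{lem:loj})}\label{app:loj}
We use three textbook facts about semi-algebraic sets.
\begin{itemize}
\item \emph{Tarski--Seidenberg}~\cite[Ch.~2]{BCR}: a set defined by a first-order formula with semi-algebraic data is semi-algebraic.
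\item \emph{Choice}~\cite[Ch.~6]{vdD}: if $S\subset(0,r_1)\times\mathbb R^d$ is semi-algebraic and has a nonempty fiber over every $r\in(0,r_1)$, then $S$ contains the graph of a semi-algebraic map on $(0,r_1)$.
\item \emph{Puiseux expansion} (see, e.g., \cite[Prop.~1.8.4]{Val}): a bounded semi-algebraic map $(0,r_1)\to\mathbb R^d$ equals $h(r^{1/q})$ for small $r>0$, where $h$ is analytic near $0$ and $q$ is a positive integer. Doubling $q$ if necessary, we may take $q\ge2$.
\end{itemize}

\begin{proof}
The claim is trivial where $F(u)\le c$, so assume $r_1:=\max_\U F-c>0$. For $0<r<r_1$, the level set $\{u\in\U:F(u)=c+r\}$ is compact, and it is nonempty because $\U$ is connected. The lower semicontinuous function $R$ attains a minimum on it. By the first two facts, a minimizer $v(r)$ can be chosen semi-algebraically in $r$. By the third, $v$ is differentiable on some interval $(0,r_0)$, where
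\[
\|v'(r)\|\le Mr^{-1/p},\qquad p:=\frac q{q-1}\in(1,2],
\]
for a constant $M>0$.

Fix $r\in(0,r_0)$ and $n\in N_\U(v(r))$. The function $\langle n,v(\cdot)\rangle$ is maximal at $r$, so $\langle n,v'(r)\rangle=0$. Differentiating $F(v(r))=c+r$ now gives
\[
1=\langle g(v(r))+n,v'(r)\rangle\le\|g(v(r))+n\|\,Mr^{-1/p}.
\]
Minimizing over $n$, we obtain $r\le M^pR(v(r))^p\le M^pR(u)^p$ for every $u\in\U$ with $F(u)=c+r$.
\end{proof}

\section{Details of the Numerical Example}\label{app:numerical}
This appendix is not used in the proof of Theorem~\ref{thm:main}. Put $b:=a/(1-a)$ and $\rho:=(1-a)/(1+a)$. Condition \eqref{eq:FS2} reads $\kappa_sN(\rho-\tau b^2)>\varepsilon\beta^2$, which forces $\rho>\tau b^2$. Together with \eqref{eq:FS1} and the arithmetic--geometric mean inequality, it gives
\begin{align*}
\gamma^2>\frac{\kappa_sN(1+\tau^{-1})}{\varepsilon}
&\ge\beta^2\,\frac{1+\tau^{-1}}{\rho-\tau b^2}\\
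&\ge\beta^2\Bigl(\frac1\rho+\frac{4b^2}{\rho^2}\Bigr),
\end{align*}
where the last step uses $\tau b^2(\rho-\tau b^2)\le\rho^2/4$. The final expression increases with $a$. At $T=10$ we have $b\approx0.5467$, $\rho\approx0.4777$, and $\beta\approx116.65$, so its square root is about $315.9$, which exceeds $\gamma$. Hence \eqref{eq:FS1}--\eqref{eq:FS2} cannot hold for any $T\le10$.

In that experiment each agent also overwrites its own block of $\proj_\U s_i^{k,T}$ by $u_i^k$ before evaluating $g_i$. The resulting point lies in $\U$ and is no farther from $u^k$, so the proofs of Lemma~\ref{lem:iss} and Theorem~\ref{thm:main} apply unchanged.

\end{document}
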